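# Longer motifs, fewer populations: How far a network can be cut down

Claude

*Autonomous unpublished manuscript*

## Abstract

How many subpopulations does the motif cumulant method need? We study the worst case over Ornstein–Uhlenbeck networks of any size, with effective coupling $0<g_0<1$. The task is to predict the network-averaged cross-spectrum within $\varepsilon$ at every frequency, using subpopulation cumulants of order at most $k$ and the best partition of the nodes.

We prove three results as $\ell=\log(1/\varepsilon)\to\infty$. First, for fixed $k$, the logarithm of the number of subpopulations needed lies between $1/8-o(1)$ and $1+o(1)$ times $\ell^2/(k\log\ell)$. Second, for networks with weights in $[0,1]$ whose walk counts span at most $D$ dimensions, the number is polynomial in $1/\varepsilon$, with exponent $D/(2k)+O(\sqrt D+k)$. Thus, to leading order in $D$, passing from order $1$ to order $k$ takes the $k$th root of the number of subpopulations. Third, the smallest order at which polynomially many subpopulations suffice for all networks is $\Theta(\ell/\log\ell)$.

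## I. Introduction

Correlations in a linear stochastic network are sums over paths [1,2]. Motif cumulants reorganize these sums so that short paths predict the contribution of long ones [3,5]. Hu, Trousdale, Josić and Shea-Brown [4] found that heterogeneity spoils this prediction, and that dividing the nodes into subpopulations can repair it. In their examples two subpopulations, chosen by block or by degree, were enough.

Their method therefore has two resources: the order of the motifs and the number of subpopulations. This raises two questions. How many subpopulations can a network require? And at what rate can one resource be exchanged for the other?

At order one the method replaces the network by its block averages. The weak regularity lemma [6] then gives accuracy $\varepsilon$ with $2^{O(1/\varepsilon^2)}$ blocks, a bound that is tight for approximation in cut norm [7]. Boedihardjo, Strohmer and Vershynin [8] found a similar exponential cost for preserving a covariance matrix under averaging over a partition. Closest to our setting is clustering-based model reduction [9–11], where nodes with similar responses are merged and the resulting error is bounded. To our knowledge, that literature does not determine the worst-case number of clusters. None of these works treats cumulant corrections to the block model.

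Here we answer both questions, up to a constant factor in the exponent. A quasi-polynomial upper bound is easy: one can group nodes by their first $O(\log(1/\varepsilon))$ walk counts. The main work is to gain a factor $1/k$ in the exponent, and to show that no partition gains more. The partitions we construct are randomized. They are designed so that every additional edge of a motif reduces the error by the same large factor.

Our results concern second order coherence, in the range of coupling where every network is stable. Proofs of the supporting statements are in the Appendix.

## II. Coherence and subpopulation cumulants

### A. The model

As in [4], we consider $N$ nodes obeying
$$y_i=x_i+A*\sum_j wW^0_{ij}\,y_j,$$
with i.i.d. baseline processes $x_i$. The network is *binary* if $W^0_{ij}\in\{0,1\}$ and *weighted* if $W^0_{ij}\in[0,1]$. It may be directed.

We write $\langle f\rangle$ for the average of $f$ over nodes, and $\langle f,h\rangle=\langle\bar fh\rangle$. The norms $\|f\|_p$ use this average, and $\|f\|=\|f\|_2$. A kernel acts by $(Kf)(x)=N^{-1}\sum_yK(x,y)f(y)$, and $f\otimes h$ is the kernel $f(x)h(y)$. Let $T$ have kernel $T(x,y)=W^0_{yx}$. Its operator and Hilbert–Schmidt norms satisfy $\|T\|\le\|T\|_{HS}\le1$.

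With effective coupling $g=Nw\tilde A(\omega)$, the normalized average cross-spectrum is
$$C(g):=N\langle \mathbf S_y\rangle/S_x=\|v\|^2,\qquad v=v(g)=(I-gT)^{-1}1 .$$
For Ornstein–Uhlenbeck nodes, $g=g_0/(1+2\pi i\omega\tau)$. As $\omega$ varies, $g$ traces the circle $\Gamma$ with diameter $[0,g_0]$.

We fix $0<g_0<1$. The letter $c$ denotes positive constants that depend only on $g_0$ and may change from line to line.

### B. The truncated prediction

Let $B$ be a partition of the nodes into $|B|$ subpopulations. Let $P$ average over each subpopulation, and put $\Theta=I-P$. Inserting $I=P+\Theta$ between successive edges of a motif gives the cumulant decomposition of [4]. In operator form, the chain cumulants are
$$\kappa_n=PT(\Theta T)^{n-1}P,$$
and the two-branch cumulants are $((\Theta T)^iP)^*(\Theta T)^jP$.

We truncate the subpopulation formula of [4] at order $k$ and average over subpopulations. With $\Sigma_k=\sum_{n=1}^kg^n\kappa_n$, the prediction is
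$$C_{B,k}(g)=\|a\|^2+\sum_{\substack{i,j\ge1\\ i+j\le k}}\big\langle(g\Theta T)^ia,(g\Theta T)^ja\big\rangle,\qquad a=(I-\Sigma_k)^{-1}1. \tag{1}$$
The formula in [4] is written at $\omega=0$. At other frequencies one branch carries $\bar g$, as in the exact spectrum. The prediction uses $O(k^2)$ matrices of size $|B|\times|B|$.

**Lemma II.1.** *For every weighted network and partition, $\sum_n\|\kappa_n\|\le1$. Hence (1) is defined for $|g|<1$. Put $u_j=(gT\Theta)^jv$ and*
$$I_k=\{(i,j):0\le i,j<k,\ i+j\in\{k-1,k\}\}.$$
*For $|g|\le g_0$,*
$$|C-C_{B,k}|\le c\Big(\|u_k\|+\sum_{(i,j)\in I_k}|\langle u_i,\Theta u_j\rangle|\Big). \tag{2}$$

The proof is in Appendix A.

## III. The number of subpopulations

Let $b_k(\varepsilon)$ be the least $b$ such that every binary network, of any size, has a partition with $|B|\le b$ and
$$\sup_{g\in\Gamma}|C(g)-C_{B,k}(g)|\le\varepsilon. \tag{3}$$
Throughout, $\ell=\log(1/\varepsilon)$.

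**Theorem III.1.** *As $\varepsilon\to0$, uniformly for $1\le k\le\sqrt\ell/\log\ell$,*
$$\Big(\frac18-o(1)\Big)\frac{\ell^2}{k\log\ell}\ \le\ \log b_k(\varepsilon)\ \le\ (1+o(1))\frac{\ell^2}{k\log\ell}.$$
*The upper bound also holds for weighted networks, with (3) required on the whole disc $|g|\le g_0$. The lower bound already holds for simple undirected graphs.*

For networks of low rank we can identify the leading constant. Define the *walk dimension* as the dimension of the span of $1,T1,T^21,\dots$. It is at most $1+\operatorname{rank}W^0$. Define $b_{k,D}(\varepsilon)$ like $b_k(\varepsilon)$, but over weighted networks of walk dimension at most $D$.

**Theorem III.2.** *For fixed $k\ge1$ and $D\ge2$,*
$$\frac{D-1}{2k}\le\liminf_{\varepsilon\to0}\frac{\log b_{k,D}(\varepsilon)}{\ell}\le\limsup_{\varepsilon\to0}\frac{\log b_{k,D}(\varepsilon)}{\ell}\le\frac D{2k}+2\sqrt D+3k+10 .$$

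Without a bound on the walk dimension, no fixed order gives a polynomial count. The next result says how fast the order must grow.

**Theorem III.3.** *Fix $p>0$, and let $\varepsilon$ be sufficiently small. If $b_k(\varepsilon)\le\varepsilon^{-p}$, then $k\ge c\,\ell/((1+p)\log\ell)$. Conversely, if $k\ge4\ell/\log\ell$, then $b_k(\varepsilon)=\varepsilon^{-o(1)}$.*

## IV. Good partitions and their limits

### A. Gaining at every edge

By (2), we want each application of $T\Theta$ to shrink $v$. Grouping nodes with similar responses makes $\Theta v$ small. However, $\Theta v$ is an irregular rounding error, and the same grouping need not resolve $T\Theta v$.

We instead arrange that, as seen by $T$,
$$\Theta h\approx(\text{a small multiple of }h)+(\text{a small combination of a few fixed functions})$$
for every function $h$ that arises. The error then stays in a space that the partition resolves, and the gain repeats. This is a variant of the linear regression condition for Stein's exchangeable pairs [12].

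Let $U_m$ be the real span of $1,T1,\dots,T^{m-1}1$. Let $\Delta_m$ be the largest distance from $v(g)$ to $U_m+iU_m$ over $|g|\le g_0$.

**Proposition IV.1.** *Let $m,n,k\ge1$ be integers, $d=m+k(n+2)$, and $0<\zeta<1/2$. Every weighted network has a partition with*
$$\log|B|\le\Big(\frac d{2k}+\frac dn+9\Big)\log\frac1\zeta+c\,d\log d$$
*and*
$$\sup_{|g|\le g_0}|C-C_{B,k}|\le ck^2(\zeta+\Delta_m).$$

The proof is in Appendices C and D. We combine it with a form of the classical superlinear convergence of Krylov methods [13], proved in Appendix B for completeness.

**Lemma IV.2.** *For every weighted network, $\Delta_m\le(1-g_0)^{-m-1}m^{-m/2}$.*

### B. Networks that resist partitioning

Take $q\ge2$ equally spaced points of $[-1,1]$, including the endpoints. Form the product grid in $[-1,1]^m$, and place the same number of nodes at each grid point. Let $e_0=1$, and let $e_j$ be the $j$th coordinate, normalized so that $\|e_j\|=1$. These functions are orthonormal, and $|e_j|\le\sqrt3$. With $\theta=1/(48m)$, set
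$$T=\tfrac12e_0\otimes e_0+3\theta\sum_{j=0}^me_j\otimes e_j+\theta\sum_{j=1}^m(e_{j-1}\otimes e_j+e_j\otimes e_{j-1}). \tag{4}$$
This kernel is symmetric, takes values in $[0,1]$, and has walk dimension $m+1$. Each further step of a walk reveals one new coordinate.

**Proposition IV.3.** *Let $m,k\ge1$, $0<\varepsilon<1$ and $q\ge1/\varepsilon$. Every partition of the network (4) that satisfies (3) has*
$$\log|B|\ge\frac m{2k}\,(\ell-m\log m-cm)-cm\log(2m).$$

The proof, in Appendix E, also shows a limit of partitioning by degree. For $m=2$, every partition of (4) into unions of degree classes has error at least $c^{-k}$, however many subpopulations it uses.

### C. Proofs of the theorems

*Proof of Theorem III.1.* For the upper bound, take $\zeta=\varepsilon/(ck^2)$ with $c$ large. By Lemma IV.2, $\Delta_m\le\zeta$ for some $m=(2+o(1))\ell/\log\ell$. Take $n=\lceil\sqrt{\ell/\log\ell}\,\rceil$. In the stated range, $kn=o(m)$ and $k=o(n)$. Proposition IV.1 gives
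$$\log|B|\le(1+o(1))\frac{m\ell}{2k}+O(\ell).$$
The last term is negligible, because $\ell^2/(k\log\ell)\ge\ell^{3/2}$.

For the lower bound, join each pair of distinct nodes $x,y$ independently with the probability $T(x,y)$ in (4). Let $T'$ be the operator of the resulting graph. Then $\mathbb E\operatorname{tr}(T'-T)^4=O(1/N)$. With enough nodes at each grid point, we can therefore make $\|T'-T\|$ arbitrarily small.

By Lemma II.1 and the resolvent identity, $C$ and $C_{B,k}$ change by at most $c\|T'-T\|$, uniformly in $B$ and $k$. A partition with error $\varepsilon$ for the graph thus has error at most $2\varepsilon$ for (4). Proposition IV.3 with $m=\lfloor\ell/(2\log\ell)\rfloor$ gives, uniformly in all $k\ge1$,
$$\log b_k(\varepsilon)\ge(1-o(1))\frac{\ell^2}{8k\log\ell}-c\ell. \tag{5}$$
In the stated range the last term is again negligible. ∎

*Proof of Theorem III.2.* For the upper bound, use Proposition IV.1 with $m=D$, $n=\lceil\sqrt D\rceil$ and $\zeta=\varepsilon/(ck^2)$. Here $\Delta_D=0$. For the lower bound, use Proposition IV.3 with $m=D-1$. ∎

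*Proof of Theorem III.3.* The first claim follows from (5).

For the second, let $\gamma=\ell^{-1/3}$. At most $4/\gamma^2$ singular values of $T$ exceed $\gamma/2$. Let $f_i$ be the corresponding unit right singular vectors, and note that $|Tf_i|\le1$. Group the nodes by sorting each $Tf_i$ into intervals of length $\gamma^2/4$. Then $\|\Theta T\|\le\gamma$ and $\log|B|=O(\ell^{2/3}\log\ell)$. Since $\Theta u_j=(g\Theta T)^{j+1}v$, the bound (2) gives an error of at most $ck\gamma^k\le\varepsilon$. ∎

## V. Conclusion

For $0<g_0<1$, every network can be summarized by a number of subpopulations that depends on the accuracy and not on its size. At each fixed motif order this number is quasi-polynomial in the worst case, and its logarithm is inversely proportional to the order, up to a factor of eight.

Several questions remain. We have not found the constant in Theorem III.1, or the growth rate for orders between $\sqrt\ell/\log\ell$ and $\ell/\log\ell$. Our partitions come from fixed point and minimax arguments that use the whole network, and we give no efficient algorithm for finding them. Finally, it would be interesting to know the exchange rate for the multi-branch cumulants that govern higher order correlations in [4].

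## Appendix

### A. The truncation error

*Proof of Lemma II.1.* Let $t_{11},t_{12},t_{21},t_{22}$ be the norms of $PTP$, $PT\Theta$, $\Theta TP$, $\Theta T\Theta$. Their squares sum to at most $1$. The nonnegative matrix $(t_{ij})$ therefore has real eigenvalues that are at most $1$, so $t_{12}t_{21}\le(1-t_{11})(1-t_{22})$. Hence
$$\sum_n\|\kappa_n\|\le t_{11}+\sum_{j\ge0}t_{12}\,t_{22}^{\,j}\,t_{21}\le1 .$$
(If $t_{22}=1$, the other three norms vanish.) In particular, $\|(I-\Sigma_k)^{-1}\|\le(1-|g|)^{-1}$.

Put $z_n=(g\Theta T)^nv$. From $v=1+gTv$ and $\Theta1=0$ we get $z_1=\Theta v$. It follows that
$$z_{n+1}=\Theta u_n,\qquad (g\Theta T)^nPv=z_n-z_{n+1}\qquad(n\ge0).$$
Telescoping gives $\Sigma_kPv=gPT(v-z_k)$, that is,
$$(I-\Sigma_k)Pv=1+Pu_k. \tag{6}$$

Thus replacing $a$ by $Pv$ in (1) changes its value by at most $c\|u_k\|$. Since $C=\|Pv\|^2+\|z_1\|^2$, the remaining error is
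$$\|z_1\|^2-\sum_{i=1}^{k-1}\langle z_i-z_{i+1},\,z_1-z_{k+1-i}\rangle=\langle z_k,z_1\rangle+\sum_{i=1}^{k-1}\langle z_i-z_{i+1},\,z_{k+1-i}\rangle .$$
Up to sign, these are the inner products in (2). ∎

### B. Approximation by short walks

*Proof of Lemma IV.2.* We may assume that $g\ne0$ and that $1,\dots,T^m1$ are independent, since otherwise the distance is zero. Orthonormalize these functions to get $f_0,\dots,f_m$, and put $h_j=\langle f_j,Tf_{j-1}\rangle$. Then $\sum h_j^2\le1$, so $|h_1\cdots h_m|\le m^{-m/2}$.

Let $\chi$ be the characteristic polynomial of the compression of $T$ to $U_m$. By the Cayley–Hamilton theorem, $\chi(T)1\perp U_m$. Hence $\chi(T)1=h_1\cdots h_mf_m$ and $\|\chi(T)v\|\le m^{-m/2}/(1-g_0)$.

The polynomial $\chi(1/g)-\chi(t)$ is divisible by $1-gt$, so $v-\chi(T)v/\chi(1/g)$ lies in $U_m+iU_m$. The roots of $\chi$ lie in the closed unit disc, so $|\chi(1/g)|\ge(1-g_0)^m$. ∎

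### C. A kernel with exact regression

All functions in this section are real. We use Auerbach's lemma: every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.

A grid of mesh $\delta$ has rounding error of order $\delta$. Our first step shows that a mixture of partitions of about the same size has bias of order $\delta^2$. The substitution $f+\varphi$ in the proof is Minty's device from the theory of monotone operators [14].

**Lemma C.1.** *Let $S$ be a nonempty set of nodes, $f:S\to[-1,1]^d$, and $0<\delta,\xi<1$. Put*
$$M_0=(2+\log_2(1/\xi))(5/\delta)^d.$$
*Call a partition of $S$ admissible if it consists of at most $M_0$ cells and at most $\xi|S|$ further singletons. Some convex combination $K_S$ of the averaging operators of admissible partitions satisfies $|f_i-K_Sf_i|\le d\delta^2$ on $S$ for all $i$.*

*Proof.* Averages here are over $S$. Let $\varphi:S\to\mathbb R^d$ satisfy $\langle|\varphi|_1\rangle\le1$. By the minimax theorem, it suffices to find for each such $\varphi$ an admissible partition whose averaging operator $P$ satisfies
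$$\sum_i\langle\varphi_i,f_i-Pf_i\rangle\le d\delta^2 .$$

Let $J=\lceil\log_2(1/\xi)\rceil$. Define layers $A_0=\{|\varphi|_1\le1\}$ and $A_j=\{2^{j-1}<|\varphi|_1\le2^j\}$ for $1\le j\le J$. The remaining nodes number at most $\xi|S|$, and we make them singletons. Divide $A_j$ according to the cube of side at most $\delta$ that contains $f+2^{-j}\varphi\in[-2,2]^d$. This partition is admissible.

Within a cell of $A_j$,
$$\operatorname{Cov}(\varphi_i,f_i)\le\frac{2^j}4\operatorname{Var}(f_i+2^{-j}\varphi_i)\le\frac{2^j\delta^2}{16}.$$
Now sum over $i$, average over cells, and use $\sum_j2^j|A_j|/|S|\le3$. ∎

To remove the remaining bias we must control outliers. We split the nodes into overlapping strata, in a way related to outlier removal and to reweighting by leverage scores [15,16]. The extra difficulty here is that the functions to be controlled depend on the strata themselves.

**Lemma C.2.** *Let $d=m+k(n+2)$ and $0<\beta<1$. There are functions $\psi_0,\dots,\psi_n\ge0$, with $\sum_s\psi_s=1$ and $\pi_s:=\langle\psi_s\rangle\le\beta^s$, that have the following property. If $\Psi$ is their span and*
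$$V=\sum_{j=0}^{k-1}T^j(U_m+\Psi),$$
*then $\dim V\le d$, and for all $h\in V$, all $s<n$ and all nodes $x$,*
$$\psi_s(x)|h(x)|\le d\beta^{-s-1}\langle\psi_s|h|\rangle . \tag{7}$$

*Proof.* The partitions of unity $\psi=(\psi_0,\dots,\psi_n)$ form a compact convex set. The space $V$ is spanned by the $T^j1$ with $j\le m+k-2$ and the $T^j\psi_s$ with $j<k$. List these as a vector $F_\psi(x)\in\mathbb R^d$, padded with a zero.

Fix $\sigma>0$. Define norms on $\mathbb R^d$ and positive functions on the nodes by
$$\|\alpha\|_{(s)}=\langle\psi_s|\alpha\cdot F_\psi|\rangle+\sigma|\alpha|,\qquad\lambda_s(x)=\max_{|\alpha|=1}\frac{|\alpha\cdot F_\psi(x)|}{\|\alpha\|_{(s)}}.$$
An Auerbach basis $\alpha_1,\dots,\alpha_d$ for this norm gives $\lambda_s\le\sum_i|\alpha_i\cdot F_\psi|$. Hence $\langle\psi_s\lambda_s\rangle\le d$.

Starting from $\rho_0=1$, set
$$\psi'_s=\min(\rho_s,\ d\beta^{-s-1}/\lambda_s),\qquad\rho_{s+1}=\rho_s-\psi'_s\qquad(s<n),$$
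and $\psi'_n=\rho_n$. The map $\psi\mapsto\psi'$ is continuous, so by Brouwer's theorem it has a fixed point.

At the fixed point, $\psi_s\lambda_s\le d\beta^{-s-1}$, with equality wherever $\rho_{s+1}>0$. By Markov's inequality, $\rho_{s+1}>0$ on at most a fraction $\beta^{s+1}$ of the nodes. Thus $\pi_{s+1}\le\beta^{s+1}$. Moreover, for every $\alpha$,
$$\psi_s|\alpha\cdot F_\psi|\le d\beta^{-s-1}\big(\langle\psi_s|\alpha\cdot F_\psi|\rangle+\sigma|\alpha|\big).$$
Let $\sigma\to0$ along a sequence for which the fixed points converge. ∎

Put $R=\sum_{s:\pi_s>0}\psi_s\otimes\psi_s/\pi_s$. This is a positive semidefinite Markov operator with range in $\Psi$. Hence $\|I-R\|\le1$ and $\|R\|_{HS}^2\le n+1$.

**Lemma C.3.** *Let $0<\eta,\xi<1$. Apply Lemma C.2 with $(n+1)\beta^n=\xi$, and define $M_0$ using*
$$\delta^2=\frac{\eta\beta}{3d^4(n+1)^2}.$$
*There is a symmetric kernel $K\ge0$ with $K1=1$ and*
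$$Kh=(1-\eta)h+\eta Rh\qquad(h\in V). \tag{8}$$
*It is a sum of nonnegative kernels $K'+K''$ with*
$$\|K'\|_{HS}^2\le M:=9(n+1)M_0,\qquad\langle K''1\rangle\le2\xi. \tag{9}$$

*Proof.* Divide the nodes into sets $S_0,\dots,S_n$ with $\psi_s\ge1/(n+1)$ on $S_s$. Then $|S_n|\le\xi N$.

Fix $s<n$ with $S_s\neq\emptyset$. Restrict $V$ to the support of $\psi_s$, and give it the norm $\langle\psi_s|h|\rangle/\pi_s$. Let $(f_i)$ be an Auerbach basis. By the Hahn–Banach theorem there are functions $f_i^*$ with
$$\langle f_i^*,f_j\rangle=\delta_{ij},\qquad|f_i^*|\le\psi_s/\pi_s .$$

By (7), $|f_i|\le(n+1)d/\beta$ on $S_s$. Apply Lemma C.1 on $S_s$ to the rescaled basis, obtaining an operator $K_s$. Let $r_i=f_i-K_sf_i$ on $S_s$, and $r_i=0$ elsewhere. Our choice of $\delta$ gives
$$|r_i|\le\frac{\eta\,\psi_s}{3d^2},\qquad|\langle r_i,f_j\rangle|\le\frac{\eta\,\pi_s}{3d^2}.$$

The matrix $\langle r_i,f_j\rangle$ is symmetric, because $K_s$ is. Hence so is the kernel
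$$E_s=\sum_i(r_i\otimes f_i^*+f_i^*\otimes r_i)-\sum_{i,j}\langle r_i,f_j\rangle\,f_i^*\otimes f_j^* .$$
Direct substitution gives $E_sf_i=r_i$. The bounds above give $|E_s|\le\eta\,\psi_s\otimes\psi_s/\pi_s$ entrywise.

Let $K_*$ act as $K_s$ on $S_s$ for $s<n$, and as the identity on $S_n$. Then $K_*+\sum_sE_s$ fixes every $h\in V$. Define
$$K=(1-\eta)\Big(K_*+\sum_sE_s\Big)+\eta R .$$
This kernel is symmetric and satisfies (8). Since $1\in V$, we have $K1=1$. Entrywise, $0\le K\le K_*+2R$.

Finally, write $K_*=K_*'+K_*''$, where $K_*''$ collects the exceptional singletons and $S_n$. Then $\langle K_*''1\rangle\le2\xi$. Averaging over $M_0$ disjoint cells has squared Hilbert–Schmidt norm $M_0$, so convexity gives $\|K_*'\|_{HS}^2\le nM_0$. Take $K'=\min(K,K_*'+2R)$ and $K''=K-K'$. ∎

### D. From a kernel to subpopulations

We now imitate $K^2$ by an actual partition. Sampling labels in the following way is the soft covering construction of information theory [17].

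**Lemma D.1.** *Let $K$ be as in Lemma C.3, let $b=\lceil M/\xi^2\rceil$, and suppose $N\ge b/\xi^2$. There is a random partition into at most $b$ sets such that, for all fixed real $h,h'$ bounded by $1$ in absolute value,*
$$\mathbb E|\langle h',(P-K^2)h\rangle|\le19\xi .$$

*Proof.* Choose nodes $y_1,\dots,y_b$ independently and uniformly, and put $Z(x)=b^{-1}\sum_iK(x,y_i)$. Each $Z(x)$ has mean $1$. Using the variance for $K'$ and the triangle inequality for $K''$, we get from (9)
$$\mathbb E\|Z-1\|_1\le\sqrt{M/b}+4\xi\le5\xi .$$

Place each node $x$ independently in the set $B_i$ with probability $p_i(x)=K(x,y_i)/(bZ(x))$. If $Z(x)=0$, use $p_i(x)=1/b$. In both cases,
$$\sum_i|p_i(x)-K(x,y_i)/b|=|1-Z(x)|.$$
Given the $y_i$, the variable $\langle1_{B_i}h\rangle$ has mean $\langle p_ih\rangle$ and variance at most $\langle p_i\rangle/N$. Therefore
$$\mathbb E\sum_i\Big|\langle1_{B_i}h\rangle-\frac{(Kh)(y_i)}b\Big|\le5\xi+\sqrt{b/N}\le6\xi. \tag{10}$$

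Let $\Phi(s,t,r)=st/r$, with $\Phi(0,0,0)=0$. On the convex cone $|s|,|t|\le r$, its partial derivatives are at most $1$ in absolute value. Also,
$$\langle h',Ph\rangle=\sum_i\Phi\big(\langle1_{B_i}h'\rangle,\langle1_{B_i}h\rangle,\langle1_{B_i}\rangle\big).$$
Apply (10) to $h'$, $h$ and $1$. The sum is then within $18\xi$, in expectation, of $b^{-1}\sum_i(Kh')(y_i)(Kh)(y_i)$. This last average has mean $\langle h',K^2h\rangle$ and standard deviation at most $b^{-1/2}\le\xi$. ∎

*Proof of Proposition IV.1.* Take $\eta=\zeta^{1/k}/2$ and $\xi=\zeta^2$ in Lemma C.3, and let $b$ be as in Lemma D.1. Then
$$\log\frac b{\xi^2}\le\frac d2\log\frac1{\eta\beta}+9\log\frac1\zeta+cd\log d,\qquad\log\frac1\beta\le\frac2n\log\frac1\zeta+1 .$$
So $b/\xi^2$ obeys the bound claimed for $|B|$. If $N<b/\xi^2$, use the partition into singletons, which is exact. Otherwise use Lemma D.1.

Write $Q=K^2$, $L=T\Theta$ and $\tilde L=T(I-Q)$. We first estimate the right side of (2) with $Q$ in place of $P$.

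For $h\in V$, equation (8) gives $(I-Q)h=\eta(I+K)(I-R)h$. Since $Rh\in\Psi\subset V$, it follows that
$$(I-Q)h\in\mathbb Rh+\Psi,\qquad\|(I-Q)h\|\le2\eta\|h\| .$$
By induction, $\tilde L^jU_m\subset\sum_{i\le j}T^i(U_m+\Psi)\subset V$ for $j<k$. We therefore gain the factor $2\eta=\zeta^{1/k}$ at each occurrence of $I-Q$. For $h\in U_m+iU_m$ and $(i,j)\in I_k$, this gives
$$\|\tilde L^kh\|\le\zeta\|h\|,\qquad|\langle\tilde L^ih,(I-Q)\tilde L^jh\rangle|\le\zeta\|h\|^2 .$$
Both $\tilde L$ and $I-Q$ are contractions. With $v(g)$ in place of $h$, these quantities are therefore at most $c(\zeta+\Delta_m)$.

Next we return from $Q$ to $P$. The kernels of $L$ and $\tilde L$ take values in $[-1,1]$, so both operators are contractions in $\|\cdot\|_1$ and $\|\cdot\|_\infty$. Let $h,h'$ be fixed, real and bounded by $1$ in absolute value. Testing against the rows of $T$ in Lemma D.1 gives $\mathbb E\|(L-\tilde L)h\|_1\le19\xi$. From
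$$L^j-\tilde L^j=\sum_{i<j}L^{j-1-i}(L-\tilde L)\tilde L^i,$$
where $\tilde L$ is not random, we get $\mathbb E\|(L^j-\tilde L^j)h\|_1\le19k\xi$ for $j\le k$. Since $\|f\|^2\le\|f\|_1\|f\|_\infty$,
$$\mathbb E\|(L^k-\tilde L^k)h\|\le c\sqrt k\,\zeta .$$
Using $\|\Theta f\|_\infty\le2\|f\|_\infty$ and Lemma D.1 once more, we also get, for $i,j<k$,
$$\mathbb E\big|\langle L^ih',\Theta L^jh\rangle-\langle\tilde L^ih',(I-Q)\tilde L^jh\rangle\big|\le ck\xi .$$

Finally, expand $v=\sum_tg^tT^t1$, where $0\le T^t1\le1$. Apply the last two estimates term by term, bounding $|g|$ by $g_0$. The supremum over $|g|\le g_0$ of the right side of (2) then has expectation at most $ck^2(\zeta+\Delta_m)$. Some outcome of the random partition meets this bound. ∎

### E. The lower bound

A coarse partition might conceivably predict well because its errors cancel. We exclude this by converting the error into a positive quadratic form.

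*Proof of Proposition IV.3.* The operator (4) is symmetric and satisfies $T\succeq\theta\sum_{j=0}^me_j\otimes e_j\succeq0$. Hence every $\kappa_n$ is positive semidefinite.

**Step 1: from frequencies to real couplings.** Let $G(g)=\langle v\rangle$ and $G_k(g)=\langle a\rangle$. Both are analytic for $|g|<1$ and real on the real axis. Put $\alpha_n=\langle a,\kappa_na\rangle\in\mathbb R$. From $1=(I-\Sigma_k)a$ we obtain
$$gG_k=g\|a\|^2-|g|^2\sum_{n=1}^k\bar g^{\,n-1}\alpha_n .$$
By symmetry, $\langle(\Theta T)^ia,(\Theta T)^ja\rangle=\alpha_{i+j}$ for $i,j\ge1$. Also,
$$|g|^2\operatorname{Im}(g^{n-1})=\operatorname{Im}(g)\sum_{\substack{i,j\ge1\\i+j=n}}\bar g^ig^j .$$
Comparing with (1) gives $\operatorname{Im}(gG_k)=\operatorname{Im}(g)\,C_{B,k}$. The partition into singletons gives the same identity for $G$ and $C$.

By (3), we therefore have
$$|\operatorname{Im}(g(G-G_k))|\le\varepsilon\operatorname{Im}g$$
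on the upper half of $\Gamma$. This also holds on the diameter, where both sides vanish. By the maximum principle it holds on the half disc. Letting $\operatorname{Im}g\to0$ shows that $g(G-G_k)$ has derivative at most $\varepsilon$ in absolute value on $(0,g_0)$. Hence
$$|G(g)-G_k(g)|\le\varepsilon\qquad(0<g\le g_0). \tag{11}$$

**Step 2: positivity.** Let $g\in[g_0/2,g_0]$, $p=Pv$ and $H=\sum_{n>k}g^n\kappa_n$, so that $0\preceq H\preceq I$. Letting the order tend to infinity in (6) gives $(I-\Sigma_\infty)p=1$. Thus $Hp=Pu_k$ and $p-a=(I-\Sigma_\infty)^{-1}Ha$. Consequently,
$$G-G_k=\langle p,Ha\rangle=\langle a,Ha\rangle+\langle Ha,(I-\Sigma_\infty)^{-1}Ha\rangle\ge\|H^{1/2}a\|^2 .$$
The formula for $p-a$ also gives $\|H^{1/2}p\|\le c\|H^{1/2}a\|$. By (11), $\langle p,Hp\rangle\le c\varepsilon$.

Put $X=\Theta T\Theta$ and $Y=X^{(k-1)/2}\Theta$, with $X^0=I$. In the notation of Appendix A,
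$$\langle p,Hp\rangle=\langle p,gTz_k\rangle=\langle z_1-z_2,z_k\rangle=\langle\Theta v,(I-gX)(gX)^{k-1}\Theta v\rangle .$$
The right side is at least $(1-g_0)g^{k-1}\|Yv\|^2$. We conclude that
$$\|Yv(g)\|\le c^k\sqrt\varepsilon\qquad(g_0/2\le g\le g_0). \tag{12}$$

**Step 3: extracting the coordinates.** The span of $e_0,\dots,e_m$ is invariant under $T$. Let $\lambda_0,\dots,\lambda_m\in[0,1]$ be the eigenvalues of $T$ on it, and put $\chi(g)=\prod_i(1-g\lambda_i)$. By Cramer's rule, $\chi(g)Yv(g)$ is a polynomial of degree at most $m$. It also obeys the bound (12).

Lagrange interpolation at $m+1$ equally spaced points of $[g_0/2,g_0]$ bounds the norms of its coefficients by $c^{m+k}\sqrt\varepsilon$. The first $m+1$ Taylor coefficients of $1/\chi$ are at most $4^m$. Hence $\|YT^j1\|\le c^{m+k}\sqrt\varepsilon$ for $j\le m$.

The three-term recurrence given by (4) expresses $e_j$ as a combination of $1,\dots,T^j1$. The absolute values of its coefficients sum to at most $(2/\theta)^j$. Therefore
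$$\|Ye_j\|^2\le c^{m+k}m^{2j}\varepsilon .$$

Now let $z=\Theta e_j$. We have $\langle z,Xz\rangle\ge\theta\langle z,e_j\rangle^2=\theta\|z\|^4$. Jensen's inequality for the spectral measure of $X$ gives
$$\|Ye_j\|^2=\langle z,X^{k-1}z\rangle\ge\theta^{k-1}\|z\|^{2k}.$$
Combining the two bounds, with $c\ge1$,
$$\|\Theta e_j\|\le\delta_j:=c\sqrt m\,\big(c^mm^{2j}\varepsilon\big)^{1/(2k)}\qquad(1\le j\le m). \tag{13}$$

**Step 4: counting.** By Chebyshev's inequality, at least half of the nodes satisfy $|e_j-Pe_j|\le\sqrt{2m}\,\delta_j$ for all $j$. Within one subpopulation, such nodes lie in a box with sides $2\sqrt{2m}\,\delta_j$.

Successive values of $e_j$ differ by at least $2/q$, and $\delta_j\ge\varepsilon\ge1/q$. So the box contains at most a fraction $\prod_j3\sqrt m\,\delta_j$ of all nodes. Hence
$$|B|\prod_{j=1}^m3\sqrt m\,\delta_j\ge\frac12 .$$
Taking logarithms proves the proposition. ∎

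In the network (4), the degree is an affine function of $e_1$. For $m=2$, a partition into unions of degree classes therefore has $\|\Theta e_2\|=1$. Inequality (13), which did not use $q\ge1/\varepsilon$, then forces $\varepsilon\ge c^{-k}$. This is the claim made in Sec. IV.B.
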